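# On the Smallest Eigenvalue of the Sample Covariance in Feature Learning: Matching Bounds for Every Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for empirical risk minimization (ERM) with square loss come with a restriction on the sample size, which keeps the smallest eigenvalue of the whitened sample covariance matrix close to one. In their study of feature learning, El Hanchi, Maddison and Erdogdu derive this restriction from the one-sided matrix Bernstein inequality, and leave open the existence of a matching non-asymptotic lower bound. We determine the quantiles of this one-sided deviation up to absolute constants. The result holds for every distribution with finite second moments, every dimension $d\ge2$, every sample size, and every failure probability below an absolute constant. The formula consists of fixed points of truncated fourth moments and has no explicit dimensional factor. For a finite collection $\mathcal T$ of feature maps, we obtain the best bound that depends only on the individual laws of the feature vectors. It is tight under arbitrary dependence between them once the failure probability is also at most $1/|\mathcal T|$.

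## 1 Introduction

Least squares is stable once the sample has seen every direction of feature space about as much as the population has. A model that also learns its feature map needs this for all of its candidate maps at once. How many samples does that take on a given problem?

El Hanchi, Maddison and Erdogdu [EME24a] give a sufficient sample size in terms of fourth moments, and their non-asymptotic analysis of ERM rests on it. In their Section 4 they point out that the underlying estimate has a known lower bound only as $n\to\infty$. They also suspect that its logarithmic factor is wasteful when there are many feature maps.

In this paper, we replace that estimate with one that can be reversed. Our main message is that the smallest eigenvalue falls below one for only two reasons. Either the samples are long enough that a data-dependent direction can avoid them, or one of a fixed family of orthogonal directions is undersampled. We compute the size of both effects, and show that their sum is the correct answer for every distribution.

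**Formal setup.** Let $\mathcal T$ be finite, let $d\ge2$, and let $\phi_t:\mathcal X\to\mathbb R^d$, $t\in\mathcal T$, be feature maps. For the random input $X$, we assume only that each $\Sigma(t):=\mathrm E[\phi_t(X)\phi_t(X)^T]$ is finite and invertible. The whitened vector $x_t:=\Sigma(t)^{-1/2}\phi_t(X)$ is then isotropic, that is, $\mathrm E[x_tx_t^T]=I$. Given $n$ i.i.d. inputs with whitened features $x_{t,i}$, define
$$
\Lambda(t):=1-\lambda_{\min}\Big(\frac1n\sum_{i=1}^n x_{t,i}x_{t,i}^T\Big),\qquad \Lambda:=\max_{t\in\mathcal T}\Lambda(t).
$$
The process $\Lambda_n(t)$ of [EME24a] equals $\sqrt n\,\Lambda(t)$. We study the quantiles $Q_\Lambda(1-\delta):=\inf\{y:\mathrm P(\Lambda\le y)\ge1-\delta\}$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\asymp$ denotes equality up to such constants.

**Related work.** Upper bounds on $\Lambda$ follow from matrix concentration [Tro15], from assumptions on one-dimensional marginals [SV13, Yas14, KM15, Oli16, Mou22], and from comparison with a Gaussian matrix [Tro25, Tro26]. The closest to ours is that of Yaskov [Yas14], who uses truncated moments of the marginals. None of these bounds is tight for all distributions. A lower bound for each distribution with four moments is known in the limit $n\to\infty$ [EME24b, Proposition 17].

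For the operator norm, Tropp [Tro16] gives upper and lower bounds that agree up to logarithms. These do not determine $\Lambda$, since one long sample can make the norm arbitrarily large without lowering any eigenvalue. The shape of our formula is inspired by the results of Bandeira and van Handel [BvH16] and of Latała, van Handel and Youssef [LvHY18] on Gaussian matrices with independent entries. Its fixed points are analogous to those of Latała [Lat97] for scalar sums.

Our upper bound treats multiplication by a random matrix as an operator between the levels of an orthogonal expansion. Fock space operators have recently been used for matrix concentration in [BKN+26]. The last step of our argument uses exchangeable pairs, in the manner of [MJC+14].

**Challenges.** Symmetrization mixes the two tails, so it is too lossy here. Truncating the vectors and then applying a variance bound also loses too much, because the right truncation depends on the direction being tested (see Example 1). We instead truncate each Hoeffding component of a test vector differently, using the deterministic weights of Lemma 1. For the lower bound, we must construct a bad direction from the data without any moment beyond the second.

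**Organization.** Section 2 reviews the role of $\Lambda$ in the analysis of ERM. Section 3 states our results, Section 4 evaluates them on examples, and Section 5 discusses their limits. The proofs are in the appendices.

## 2 Background

Let $Y$ be a square integrable output, let $R(t,w):=\frac12\mathrm E(\langle w,\phi_t(X)\rangle-Y)^2$, and let $R_n$ be its empirical version. Denote their minimizers in $w$ by $w_*(t)$ and $\hat w(t)$. When $\Lambda(t)<1$, the normal equations give
$$
R(t,\hat w(t))-R(t,w_*(t))\le\frac{\|\nabla_wR_n(t,w_*(t))\|^2_{\Sigma(t)^{-1}}}{2(1-\Lambda(t))^2}.\tag{1}
$$
Equality holds when the whitened gradient is a bottom eigenvector of the whitened sample covariance. Thus $\Lambda$ measures the worst-case amplification of noise by least squares.

Define the fourth moment parameters
$$
V:=\max_t\lambda_{\max}\big(\mathrm E(x_tx_t^T-I)^2\big),\qquad L:=\max_t\max_{\|v\|=1}\mathrm E(\langle v,x_t\rangle^2-1)^2 .
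$$
Theorem 2 and Corollary 3 of [EME24a] secure $\mathrm P(\Lambda>1/2)\le\delta$ through the restriction
$$
n\ge(512V+6)\log(ed|\mathcal T|)+(128L+11)\log(1/\delta).\tag{2}
$$
No lower bound in terms of $V$ and $L$ can hold at a fixed sample size. Both can be made infinite by an event that has arbitrarily small probability and carries an arbitrarily small part of the covariance. A matching bound therefore needs different parameters.

## 3 Main Results

For $s>0$, let $h_s(y):=y/(s+y)$. For an isotropic vector $x\in\mathbb R^d$ and $v\in\mathbb R^d$, define
$$
\alpha(s):=\lambda_{\max}\big(\mathrm E[xx^Th_s(\|x\|^2)]\big),\qquad \beta(v,s):=\mathrm E\big[\langle v,x\rangle^2h_s(\langle v,x\rangle^2)\big].
$$
These are fourth moments truncated at level $s$, divided by $s$. To count the directions in which $\beta$ is large, we use the min-max values
$$
\beta_k(s):=\min_{\operatorname{codim}E=k-1}\ \max_{v\in E,\ \|v\|=1}\beta(v,s),\qquad k\in[d],
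$$
where $E$ ranges over subspaces. The extrema are attained by continuity and compactness, and $\beta_k$ is nonincreasing in $k$. Since $y\mapsto yh_s(y)$ is convex, Jensen's inequality (applied to the trace in the first case) gives
$$
\alpha(s)\ge\frac d{d+s},\qquad \beta(v,s)\ge\frac1{1+s}\quad\text{if }\|v\|=1.\tag{3}
$$

Let $f$ be $\alpha$, $\beta_k$, or $\beta(v,\cdot)$ for a unit vector $v$. Then $f$ takes values in $(0,1]$, $f(s)$ is nonincreasing, and $sf(s)$ is nondecreasing. In particular, $f$ is continuous. For $r>0$, let $f^\sharp(r)$ be the unique solution $\varepsilon\in(0,1]$ of
$$
f(r\varepsilon)=\varepsilon .
$$
The two monotonicity properties imply, for $\kappa\ge1$,
$$
f(r\varepsilon)\le\varepsilon\iff\varepsilon\ge f^\sharp(r),\qquad\quad f^\sharp(r)\le f^\sharp(r/\kappa)\le\sqrt\kappa\,f^\sharp(r).\tag{4}
$$
Our results are expressed through
$$
\rho(n,\delta):=\alpha^\sharp(n)+\max_k\ \beta_k^\sharp\Big(\frac n{\log(k/\delta)}\Big).\tag{5}
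$$

### 3.1 A single feature map

**Theorem 1.** *There is an absolute constant $\delta_0>0$ such that the following holds. If $|\mathcal T|=1$, then for all $d\ge2$, $n\ge1$ and $\delta\in(0,\delta_0]$,*
$$
Q_\Lambda(1-\delta)\asymp\rho(n,\delta),\qquad\quad \mathrm E[\max(\Lambda,0)]\asymp\rho(n,1/e).
$$

The proof is in Appendices B and C. The constants do not depend on the distribution.

The first term of (5) is the cost of a direction chosen after seeing the data, and it involves no logarithm. The second is the cost of undersampling one of $k$ orthogonal directions. Its factor $\log k$ matters only when many orthogonal directions have heavy marginals, as in coupon collecting.

### 3.2 Collections of feature maps

Let $\alpha_t$ and $\beta_{t,j}$ be the functions attached to $x_t$. Set $\alpha:=\max_t\alpha_t$, and let $\beta_k(s)$ be the $k$-th largest of the $d|\mathcal T|$ numbers $\beta_{t,j}(s)$. These functions have the same monotonicity properties, and we again define $\rho$ by (5).

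**Theorem 2.** *For every finite collection, every $n\ge1$ and every $\delta\in(0,1/e]$,*
$$
Q_\Lambda(1-\delta)\le C\rho(n,\delta).
$$
*If $\delta\le\delta_0$, then $Q_\Lambda(1-\delta)\ge c\rho(n,\delta)$ in each of the following cases:*

1. *$\delta\le1/|\mathcal T|$, with arbitrary dependence between the vectors $x_t$.*
2. *The vectors $(x_t)_{t\in\mathcal T}$ are independent.*

The proof is in Appendices B and D. Like (2), the quantity $\rho$ depends only on the individual laws of the vectors $x_t$. Any such laws can be realized by independent vectors. By the second case, no bound that uses only these laws can improve on $\rho$ by more than a constant, for any collection.

**Corollary 1.** *Let $\delta\le1/e$. If $\rho(n,\delta)\le c$, then $\mathrm P(\Lambda>1/2)\le\delta$. If moreover $|\mathcal T|=1$, then with probability at least $1-2\delta$,*
$$
R(\hat w)-R(w_*)\le\frac{2\,\mathrm E\|g\|^2_{\Sigma^{-1}}}{n\delta},\qquad g:=(\langle w_*,\phi(X)\rangle-Y)\phi(X).
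$$

This follows from Theorem 2, inequality (1) and Markov's inequality, since $\mathrm E\|\nabla R_n(w_*)\|^2_{\Sigma^{-1}}=\mathrm E\|g\|^2_{\Sigma^{-1}}/n$. In Theorem 4 and Corollary 3 of [EME24a], the first two terms of the sample size restriction serve only to ensure $\mathrm P(\Lambda>1/2)\le\delta/6$. For finite $\mathcal T$, they can therefore be replaced by the condition $\rho(n,\delta/6)\le c$.

*Remark 1.* Since $h_s(y)\le y/s$, we have $\alpha(s)\le(V+1)/s$ and $\beta_k(s)\le(L+1)/s$. Hence
$$
\rho(n,\delta)\le\sqrt{\frac{V+1}n}+\sqrt{\frac{(L+1)\log(d|\mathcal T|/\delta)}n}.\tag{6}
$$
So the logarithm in (2) never needs to multiply $V$. Even (6) can be far from tight, as the next section shows.

## 4 Case study: Heavy-tailed and structured features

For independent coordinates, the formula reduces to a one-dimensional calculation. The proof is in Appendix E.

**Corollary 2.** *Let $|\mathcal T|=1$, and let the coordinates of $x$ be independent copies of a symmetric variable $\zeta$ with unit variance. Put $\mu(s):=\mathrm E[\zeta^2h_s(\zeta^2)]$. For $\delta\le\delta_0$,*
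$$
Q_\Lambda(1-\delta)\asymp\min\Big\{1,\sqrt{d/n}\Big\}+\mu^\sharp\Big(\frac n{\log(d/\delta)}\Big).
$$

For instance, suppose that $\mathrm P(|\zeta|>y)$ is of order $y^{-q}$ with $2<q<4$, and that $n\ge d+\log(1/\delta)$. Then $\mu(s)$ is of order $s^{1-q/2}$ for $s\ge1$. Up to constants depending on the law of $\zeta$, the quantile is
$$
\sqrt{d/n}+\big(\log(d/\delta)/n\big)^{1-2/q}.
$$
Here $V=L=\infty$, and the bound based on marginals in [Yas14] has order $(d/n)^{1-2/q}$.

The direction-dependent truncation matters even for bounded features.

**Example 1 (Unbiased bases).** Fix a large integer $b$. If $q\ge2b$ is a power of four, then $\mathbb R^q$ has $b$ orthonormal bases such that vectors from different bases have inner product $\pm q^{-1/2}$ [CCKS97]. As in [BW07], take the tensor square of each basis. This gives $b$ orthonormal bases in dimension $d=q^2$, with cross inner products $\pm d^{-1/2}$. Let $x=\sqrt d\,u$, where $u$ is uniform on these $bd$ vectors.

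We have $\alpha(s)=d/(d+s)$. For a unit vector $v$, at most $bd^{1/4}$ of the vectors $u$ satisfy $\langle u,v\rangle^2>d^{-1/4}$. By Gershgorin's theorem applied to their Gram matrix, these contribute at most $1+bd^{-1/4}$ to the sum $\sum_u\langle u,v\rangle^2=b$. Therefore
$$
\beta_1(s)\le b^{-1}+d^{-1/4}+d^{3/4}/s .
$$
Whenever $\log(d/\delta)\le d^{1/4}$, it follows that
$$
\rho(n,\delta)\le2\sqrt{d/n}+b^{-1}+d^{-1/4}.
$$
Thus, for a sufficiently large constant $b$ and all large $d$, $O(d)$ samples give $\Lambda\le1/2$ with high probability.

The usual approaches do not reach this conclusion:

- We have $V=d-1$ and $L\ge d/b-1$, so both (2) and (6) require order $d\log d$ samples.
- Downweighting samples does not help. Any weights in $[0,1]$ that retain half of the trace leave a direction with fourth moment at least $d/(4b)$.
- The small-ball constants degenerate. For $v=q^{-1/2}\sum_je_j\otimes e_j$, we have $\mathrm P(\langle v,x\rangle\ne0)=d^{-1/2}$.
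- The largest eigenvalue diverges when $n$ is proportional to $d$, because the largest multiplicity in the sample does.

**Example 2 (Sparse linear regression).** Best subset selection with $d$ out of $N$ features has $|\mathcal T|=\binom Nd$. Restriction (2) then asks for at least order $d^2\log(N/d)$ samples. By the Cauchy–Schwarz inequality, $V+1\le(L+1)d$, so (6) asks only for order $(L+1)(d\log(eN/d)+\log(1/\delta))$. This confirms the suspicion in [EME24a], although this particular consequence also follows from [Oli16] and a union bound. Theorem 2 goes further: it gives the correct order of the quantiles for every design when $\delta\le\min\{\delta_0,1/|\mathcal T|\}$.

## 5 Conclusion

The one-sided deviation that governs the stability of least squares is determined, up to absolute constants, by truncated fourth moments. This supplies the missing non-asymptotic lower bound for sample covariance matrices. It also shows how far restriction (2) can be improved without modelling the dependence between feature maps.

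Our results have three limitations. First, the constants are not optimized, and they multiply the deviation rather than the sample size. We therefore do not locate the threshold for the specific event $\Lambda\le1/2$, nor describe the regime where the smallest eigenvalue is close to zero. Second, for dependent feature maps and $\delta>1/|\mathcal T|$, the upper bound need not be tight. Third, our lower bounds concern $\Lambda$, and hence the worst case in (1). Under a particular noise distribution, ERM may perform well with fewer samples.

## A Main Lemma

When working with one feature map, we drop $t$ and write
$$
D:=\sum_{i=1}^n(I-x_ix_i^T),\qquad\text{so that}\quad\lambda_{\max}(D)=n\Lambda .
$$
We begin with a deterministic inequality of Bessel type. For a family $a=(a_1,\dots,a_k)$ in $\mathbb R^d$, let $a^{-j}$ be the family with $a_j$ removed.

**Lemma 1.** *There is a measurable assignment of a symmetric matrix $M(a)$ to every finite family $a=(a_1,\dots,a_k)$ such that*
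$$
M(a)\succeq I,\qquad\operatorname{tr}(M(a)-I)\le\frac k2,\qquad\sum_{j:\,a_j\ne0}\frac{a_ja_j^T}{a_j^TM(a^{-j})a_j}\preceq4I .
$$

*Proof.* Zero vectors are discarded, so assume there are none. Let $\Gamma\in\mathbb R^{4\times d}$ have independent standard Gaussian entries, and set
$$
F_a:=\prod_{j=1}^k\|\Gamma a_j\|^2,\qquad M(a):=\frac{\mathrm E[\Gamma^T\Gamma F_a]}{4\,\mathrm EF_a}.
$$
The polynomial $F:=F_a$ is homogeneous of degree $2k$. Gaussian integration by parts and Euler's identity give $\mathrm E[\|\Gamma\|_{\mathrm F}^2F]=(4d+2k)\mathrm EF$. Hence $\operatorname{tr}M(a)=d+k/2$.

Fix a unit vector $v$. The vector $z:=\Gamma v$ is standard Gaussian in $\mathbb R^4$ and independent of $\Gamma':=\Gamma(I-vv^T)$. Also $\Gamma a_j=\langle a_j,v\rangle z+\Gamma'a_j$. All derivatives below are taken in $z$. The Laplacian of $\log\|y\|^2$ in $\mathbb R^4$ is $4/\|y\|^2$, so almost surely
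$$
\Delta F=\frac{\|\nabla F\|^2}F+4\sum_j\langle a_j,v\rangle^2F_{a^{-j}}\ \ge0 .
$$
Integration by parts gives $\mathrm E\langle z,\nabla F\rangle=\mathrm E\Delta F$ and $\mathrm E[\|z\|^2F]=4\mathrm EF+\mathrm E\Delta F$. The second identity shows that $v^TM(a)v\ge1$. Combining the three identities,
$$
0\le\mathrm E\frac{\|\nabla F-zF\|^2}F=4\,\mathrm EF-4\sum_j\langle a_j,v\rangle^2\,\mathrm EF_{a^{-j}} .
$$
Since $a_j^TM(a^{-j})a_j=\mathrm EF/(4\mathrm EF_{a^{-j}})$, this is the last claim. ∎

**Lemma 2 (Main lemma).** *Let $\varepsilon>0$, $m:=n\varepsilon$ and $B\ge1$. Let $\Theta$ be a deterministic symmetric matrix with $I\preceq\Theta\preceq mI$, and put $K_k:=I+k\Theta^{-1}$. Assume that $\alpha(m)\le\varepsilon$, and that for every integer $k\ge1$,*
$$
v^TK_kv\le1\quad\Longrightarrow\quad\beta(v,m/k)\le B\varepsilon.\tag{7}
$$
*Then $\mathrm P(\Lambda\ge60B\varepsilon)\le\operatorname{tr}e^{-8\Theta}$.*

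*Proof.* **Step 1: weights.** For $J\subset[n]$ and $i\notin J$, put $k=|J|+1$ and $a_j=K_k^{-1/2}x_j$. Define
$$
w(J,i):=a_i^TM\big((a_j)_{j\in J}\big)a_i .
$$
Terms with $x_i=0$ are omitted throughout. By Lemma 1, for every $J$,
$$
\sum_{i\in J}\frac{x_ix_i^T}{w(J\setminus\{i\},i)}\preceq4K_{|J|}.\tag{8}
$$
Let $\mathrm E_i$ denote expectation over $x_i$ alone. We claim that for $i\notin J$,
$$
\mathrm E_i\big[x_ix_i^Th_m(w(J,i))\big]\preceq3B\varepsilon K_{|J|+1}.\tag{9}
$$
Diagonalizing $M-I$ and using $\|a_i\|\le\|x_i\|$, we get
$$
w(J,i)\le\|x_i\|^2+kz,\qquad z=\sum_l\lambda_l\langle u_l,x_i\rangle^2 .
$$
Here $\lambda_l\ge0$, $\sum_l\lambda_l\le1$ and $u_l^TK_ku_l=1$, and neither $\lambda_l$ nor $u_l$ depends on $x_i$. By subadditivity, $h_m(w(J,i))\le h_m(\|x_i\|^2)+h_{m/k}(z)$. The first term contributes at most $\alpha(m)I\preceq\varepsilon I$ to (9).

For the second term we argue as in [Yas14, Lemma 4.3]. The function $h=h_{m/k}$ satisfies $yh(z)\le yh(y)+zh(z)$ for $y,z\ge0$. Moreover, $zh(z)$ is convex and vanishes at zero. So if $v^TK_kv=1$, then (7) gives
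$$
\mathrm E_i[\langle v,x_i\rangle^2h(z)]\le\beta(v,m/k)+\sum_l\lambda_l\beta(u_l,m/k)\le2B\varepsilon .
$$
The left side is a quadratic form in $v$, and (9) follows.

**Step 2: an inequality for random test vectors.** Let $\xi$ be a bounded $\mathbb R^d$-valued function of the sample, with Hoeffding decomposition $\xi=\sum_{J\subset[n]}\xi_J$. Thus $\xi_J$ is bounded, depends only on $(x_j)_{j\in J}$, and satisfies $\mathrm E_j\xi_J=0$ for $j\in J$. Conditionally on $x_i$, the terms $\xi_J+\xi_{J\cup\{i\}}$ with $i\notin J$ are orthogonal. Hence
$$
\mathrm E\langle x_i,\xi\rangle^2=\sum_{J\not\ni i}\mathrm E\langle x_i,\xi_J+\xi_{J\cup\{i\}}\rangle^2 .
$$
For $w>0$, the Cauchy–Schwarz inequality gives
$$
(y+z)^2\ge(1-h_m(w))\,y^2-\frac mw\,z^2 .
$$
Apply this to each term with $w=w(J,i)$, and sum over $i$. Using (9) for the first part and (8) for the second,
$$
\sum_i\mathrm E\langle x_i,\xi\rangle^2\ge\sum_J\mathrm E\,\xi_J^T\Big[(n-|J|)\big(I-3B\varepsilon K_{|J|+1}\big)-4mK_{|J|}\Big]\xi_J .
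$$
Subtract this from $n\mathrm E\|\xi\|^2=n\sum_J\mathrm E\|\xi_J\|^2$. Since $I\preceq\Theta\preceq mI$, we have
$$
kI+3BmK_{k+1}+4mK_k\preceq(6B+4)mI+(3B+5)mk\Theta^{-1}\preceq10BmK_k .
$$
We conclude that
$$
\mathrm E[\xi^TD\xi]\le10Bm\sum_J\mathrm E[\xi_J^TK_{|J|}\xi_J].\tag{10}
$$

**Step 3: the tail bound.** Let $H:=\Theta^{1/2}D\Theta^{1/2}/(10Bm)$. For a bounded matrix-valued function $\eta$ of the sample, apply (10) to the columns of $\Theta^{1/2}\eta$. This gives
$$
\mathrm E\operatorname{tr}(\eta^TH\eta)\le\mathrm E\operatorname{tr}(\eta^T\Theta\eta)+\frac12\sum_i\mathrm E\|\eta-\eta^{(i)}\|_{\mathrm F}^2 .\tag{11}
$$
The superscript $(i)$ means that $x_i$ is replaced by an independent copy. We used that the last term equals $\sum_J|J|\,\mathrm E\|\eta_J\|_{\mathrm F}^2$.

For $\theta\in[0,2]$, take $U=U_\theta:=\theta(H-2\Theta)-8\Theta$ and $\eta=e^{U/2}$. This is bounded uniformly in $\theta$, because $D\preceq nI$.

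For real $y,z$, the Cauchy–Schwarz inequality gives $(e^{y/2}-e^{z/2})^2\le\frac14(y-z)(e^y-e^z)$. Apply this to each pair of eigenvalues of $U$ and $U^{(i)}$, weighted by the squared inner product of the corresponding eigenvectors. Summing over the pairs yields
$$
\|\eta-\eta^{(i)}\|_{\mathrm F}^2\le\tfrac14\operatorname{tr}\big[(U-U^{(i)})(e^U-e^{U^{(i)}})\big].
$$
The pair $(U,U^{(i)})$ is exchangeable, and $\sum_i\mathrm E[U-U^{(i)}\mid x_1,\dots,x_n]=\theta H$. So the last term of (11) is at most $\frac\theta4\mathrm E\operatorname{tr}(He^U)$. As $\theta\le2$, we obtain
$$
\mathrm E\operatorname{tr}(He^U)\le2\,\mathrm E\operatorname{tr}(\Theta e^U).
$$
This says that $\frac{d}{d\theta}\mathrm E\operatorname{tr}e^{U_\theta}\le0$. Differentiation under the expectation is valid because $H$ is integrable and $e^{U_\theta}$ is bounded. Comparing $\theta=2$ with $\theta=0$,
$$
\mathrm E\operatorname{tr}e^{2H-12\Theta}\le\operatorname{tr}e^{-8\Theta}.
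$$
The matrix $2H-12\Theta$ is congruent to $D-60BmI$. It therefore has a nonnegative eigenvalue whenever $\Lambda\ge60B\varepsilon$, and Markov's inequality finishes the proof. ∎

## B Proof of Theorems 1 and 2: upper bounds

Let $\delta\le1/e$, $\varepsilon:=\rho(n,\delta)$ and $m:=n\varepsilon$. Since $\Lambda\le1$, we may assume $\varepsilon\le1/2$. By (4), $\alpha(m)\le\varepsilon$ and $\beta_k(m/\log(k/\delta))\le\varepsilon$ for all $k$. Define
$$
p_{t,j}:=\max\{p\ge1:\beta_{t,j}(m/p)\le\varepsilon\}.
$$
This set is closed, contains $\log(1/\delta)$, and is bounded by (3). The numbers $p_{t,j}$ are nondecreasing in $j$. At most $k-1$ of them are smaller than $\log(k/\delta)$, so
$$
2\sum_{t,j}e^{-4p_{t,j}}\le2\sum_{k\ge1}(\delta/k)^4\le\delta.\tag{12}
$$

**Construction of $\Theta$.** Fix $t$ and drop it from the notation. For $\ell\ge0$, let $N_\ell:=\#\{j:p_j<2^\ell\}$. There is a subspace $F_\ell$ of codimension $N_\ell$ whose unit vectors satisfy
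$$
\beta(v,m/2^\ell)\le\varepsilon .\tag{13}
$$
Indeed, if $N_\ell<d$ this follows from $p_{N_\ell+1}\ge2^\ell$, and otherwise we take $F_\ell=\{0\}$. Note that $F_0=\mathbb R^d$.

Let $G_\ell:=F_0\cap\dots\cap F_\ell$, and let $E_\ell$ be the orthogonal complement of $G_{\ell+1}$ in $G_\ell$. Then $\mathbb R^d=\bigoplus_\ell E_\ell$ and $\dim E_\ell\le N_{\ell+1}$. Let $\Theta$ act on $E_\ell$ as multiplication by $2^\ell$.

If $E_\ell\ne\{0\}$, then (3), (13) and $\varepsilon\le1/2$ force $2^\ell\le m$. Hence $I\preceq\Theta\preceq mI$. Also,
$$
\operatorname{tr}e^{-8\Theta}\le\sum_j\ \sum_{\ell\ge0:\,2^{\ell+1}>p_j}e^{-8\cdot2^\ell}\le2\sum_je^{-4p_j}.\tag{14}
$$

**Verification of (7).** Suppose that $v^TK_kv\le1$. Let $\ell_0\ge0$ be the least integer with $2^{\ell_0}\ge k$. Write
$$
v=v'+\sum_{\ell<\ell_0}v_\ell,\qquad v'\in G_{\ell_0},\quad v_\ell\in E_\ell .
$$
Then $\|v'\|\le1$ and $\|v_\ell\|^2\le2^\ell/k$. The quantity $\beta(\lambda u,s)=\lambda^2\beta(u,s/\lambda^2)$ is nondecreasing in $\lambda>0$. So (13) gives
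$$
\beta(v',m/k)\le\varepsilon,\qquad\beta(v_\ell,m/k)\le(2^\ell/k)\,\varepsilon .
$$
The function $y\mapsto y(s+y^2)^{-1/4}$ is increasing on $[0,\infty)$ and its ratio to $y$ is decreasing, so it is subadditive. By Minkowski's inequality, $\beta(\cdot,s)^{1/4}$ is subadditive as well. Therefore
$$
\beta(v,m/k)^{1/4}\le\varepsilon^{1/4}\Big(1+\sum_{i\ge0}2^{-i/4}\Big)\le8\varepsilon^{1/4}.
$$
This is (7) with $B=8^4$. Lemma 2, a union bound over $t$, (14) and (12) now give $\mathrm P(\Lambda\ge60B\varepsilon)\le\delta$.

**The expectation.** For $\delta\le1/e$, we have $\log(k/\delta)\le\log(1/\delta)\log(ek)$. By (4), $\rho(n,\delta)\le\sqrt{\log(1/\delta)}\,\rho(n,1/e)$. Integrating the quantile bound gives $\mathrm E\max(\Lambda,0)\le C\rho(n,1/e)$. ∎

## C Proof of Theorem 1: lower bounds

Set $c_0:=3200^{-4}$, $\gamma:=\log(1/c_0)$ and $\delta_0:=e^{-4\gamma}$. The first lemma constructs a data-dependent bad direction. It also applies in dimension one.

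**Lemma 3.** *Let $x$ be isotropic in dimension $d\ge1$. Suppose that $m>0$ and $\alpha:=\alpha(m)$ satisfy $m\le n\alpha\le2m$ and $1-\alpha\le\frac45m\alpha$. Then $\mathrm P(\lambda_{\max}(D)\ge m/100)\ge c_0$.*

*Proof.* Put $A:=\mathrm E[xx^Th_m(\|x\|^2)]$ and $Z_i:=x_ix_i^T/(m+\|x_i\|^2)$, so that $\mathrm EZ_i=(I-A)/m$. Let $v$ be a top unit eigenvector of $A$. Then $(\mathrm EZ_i)v=\tau v$, where $\tau:=(1-\alpha)/m\le4\alpha/5$. Define
$$
W_i:=\mathrm EZ_i-Z_i,\qquad W:=\sum_iW_i,\qquad u:=v+\tfrac15Wv,\qquad D_i:=I-x_ix_i^T .
$$
In the expansion of $\mathrm E[u^TDu]$, every term in which some index occurs exactly once vanishes. The remaining terms satisfy $\mathrm E[v^TD_iW_iv]=\alpha-\tau\ge\alpha/5$ and
$$
\mathrm E[v^TW_iD_iW_iv]\ge-\mathrm E\big[\langle x,v\rangle^2(\tau-h_m(\|x\|^2))^2\big]\ge-(\tau^2-2\tau\alpha+\alpha)\ge-\alpha .
$$
Consequently,
$$
\mathrm E[u^TDu]\ge n\Big(\frac{2\alpha}{25}-\frac\alpha{25}\Big)\ge\frac m{25}.\tag{15}
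$$

We now show that this mean cannot come from a very rare event. We have $\|W_i\|\le1$ and
$$
\sum_i\mathrm EW_i^2\preceq n\,\mathrm EZ_1^2\preceq nA/m\preceq2I .
$$
In particular, $\mathrm E\|u\|^2\le2$. In the expansion of $\mathrm E[v^TW^4v]$, the terms with four equal indices contribute at most $2$. Each of the three pairings of two distinct indices contributes at most $4$, where the crossing pairing is handled by the Cauchy–Schwarz inequality. So $N:=(v^TW^4v)^{1/4}$ satisfies $\mathrm EN^4\le16$.

Since $x_ix_i^T\succeq mZ_i$, we have $D\preceq nA+mW\preceq m(2I+W)$. By the spectral theorem and Minkowski's inequality,
$$
u^TDu\le m\,v^T(2I+|W|)^3v\le m(2+N)^3 .
$$
Let $P:=\mathrm P(\lambda_{\max}(D)\ge m/100)$. Splitting (15) along this event and applying Hölder's inequality gives
$$
\frac1{25}\le\frac2{100}+4^3P^{1/4}.
$$
Thus $P\ge c_0$. ∎

**Lemma 4.** *Let $v$ be a unit vector and let $r\in[n]$. If $\varepsilon>0$ satisfies $\beta(v,r\varepsilon)\ge\varepsilon$ and $1-\varepsilon\le\frac45r\varepsilon^2$, then*
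$$
\mathrm P(v^TDv\ge n\varepsilon/200)\ge e^{-\gamma n/r}.
$$

*Proof.* Increasing $\varepsilon$ preserves the second hypothesis, so we may assume $\beta(v,r\varepsilon)=\varepsilon$. Split the sample into $\lfloor n/r\rfloor\ge n/(2r)$ blocks with sizes between $r$ and $2r$. In each block, Lemma 3 applies to the scalar $\langle v,x\rangle$ with $m=r\varepsilon$. So each block independently contributes at least $r\varepsilon/100$ with probability at least $c_0$. ∎

To round block sizes, we use that for $\kappa\ge1$ and $y>0$,
$$
\beta_k^\sharp(\lceil\kappa y\rceil)\ge\frac{\beta_k^\sharp(y)}{2\sqrt\kappa}.\tag{16}
$$
If $\kappa y\ge1$, this follows from (4). Otherwise it follows from $\beta_k^\sharp(1)\ge1/2$, which is a consequence of (3). We now prove three estimates for $d\ge2$.

**A data-dependent direction.** Take $m=n\alpha^\sharp(n)$, so that $n\alpha(m)=m$. By (3), $1-\alpha(m)\le m\alpha(m)/d$. Lemma 3 gives
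$$
\mathrm P\big(\Lambda\ge\alpha^\sharp(n)/100\big)\ge c_0.\tag{17}
$$

**One fixed direction.** We claim that for $p\ge\gamma$,
$$
\mathrm P\big(\Lambda\ge c\,\beta_1^\sharp(n/p)\big)\ge e^{-p}.\tag{18}
$$
Take $r=\lceil\gamma n/p\rceil\le n$, $\varepsilon=\beta_1^\sharp(r)$ and $s=r\varepsilon$. Let $v$ be a unit vector maximizing $\beta(v,s)$. By Lemma 4 and (16), it suffices to check that $1-\varepsilon\le\frac45s\varepsilon$.

Since $s\ge\varepsilon\ge1/(1+s)$, we have $s\ge1/2$. Hence $q:=\sqrt{s/(s+2)}\ge1/3$. Average $\beta(\cdot,s)$ over the unit circle of a fixed plane. The projection of $x$ onto this plane has mean squared length $2$, so Jensen's inequality gives
$$
\varepsilon=\beta_1(s)\ge\frac1{2\pi}\int_0^{2\pi}\frac{4\cos^4\vartheta}{s+2\cos^2\vartheta}\,d\vartheta=1-s(1-q)=\frac{(1-q)(1+2q)}{1+q}.
$$
Therefore $(1-\varepsilon)/(s\varepsilon)\le(1+q)/(1+2q)\le4/5$, as required.

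**Many fixed directions.** We claim that for $e^{4\gamma}\le k\le d$,
$$
\mathrm P\big(\Lambda\ge c\,\beta_k^\sharp(n/\log k)\big)\ge c_0.\tag{19}
$$
Take $r=\lceil4\gamma n/\log k\rceil\le n$, $\varepsilon=\beta_k^\sharp(r)$ and $m=n\varepsilon$. By (16), it suffices to show that $\mathrm P(\Lambda\ge c\varepsilon)\ge c_0$. If $\alpha^\sharp(n)\ge\varepsilon/6400$, this follows from (17). Otherwise, monotonicity gives
$$
\alpha(m)\le\alpha^\sharp(n)\le\varepsilon/6400.\tag{20}
$$
By (3) and (20), $m\ge d$ and $n\varepsilon^2\ge2d$. Since $r\ge n/d$, we get $r\varepsilon^2\ge2$, so the second hypothesis of Lemma 4 holds.

By the definition of $\beta_k$, we can successively choose orthonormal vectors $v_1,\dots,v_k$ with $\beta(v_j,r\varepsilon)\ge\varepsilon$. Lemma 4 gives
$$
\mathrm P(v_j^TDv_j\ge m/200)\ge k^{-1/4}\qquad\text{for each }j .
$$
Call $x_i$ *long* if $\|x_i\|^2>m$. Let $\bar x_i$ be $0$ if $x_i$ is long, and $x_i$ otherwise. Put
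$$
T_j:=n-\sum_i\langle v_j,\bar x_i\rangle^2,\qquad F:=\sum_{j=1}^k\min\big\{1,(400T_j/m-1)_+\big\}.
$$
As $T_j\ge v_j^TDv_j$, we have $\mathrm EF\ge k^{3/4}$.

Replacing $\bar x_i$ by zero changes $F$ by at most $(400/m)\sum_j\langle v_j,\bar x_i\rangle^2$. By orthonormality,
$$
\mathrm E\Big(\sum_j\langle v_j,\bar x_i\rangle^2\Big)^2\le\sum_j\mathrm E\big[\langle v_j,\bar x_i\rangle^2\|\bar x_i\|^2\big]\le2mk\,\alpha(m).
$$
The Efron–Stein inequality and (20) now give $\operatorname{Var}F\le50k$. By Chebyshev's inequality, $\mathrm P(F=0)\le50/\sqrt k\le1/2$. So the first maximizer $\hat\jmath$ of $T_j$ satisfies $T_{\hat\jmath}\ge m/400$ with probability at least $1/2$.

It remains to restore the long samples. Let $\pi:=\mathrm P(\|x\|^2>m)$, which we may assume is positive. Condition on all the $\bar x_i$ and on the set of long indices. This fixes $\hat\jmath$, and each long sample then has the law of $x$ conditioned on being long. Its second moment matrix is at most $(2\alpha(m)/\pi)I$. The expected number of long samples is $n\pi$, so
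$$
\mathrm E\sum_{i\text{ long}}\langle v_{\hat\jmath},x_i\rangle^2\le2n\alpha(m)\le m/3200 .
$$
This sum exceeds $m/800$ with probability at most $1/4$. Hence $v_{\hat\jmath}^TDv_{\hat\jmath}\ge m/800$ with probability at least $1/4$, which proves (19).

**Completing the proof.** Let $\delta\le\delta_0$. We have $Q_\Lambda(1-\delta)\ge y$ whenever $\mathrm P(\Lambda\ge y)>\delta$. Using (4), we bound each term of (5) by a constant multiple of this quantile:

- For $\alpha^\sharp(n)$, use (17).
- For $k\le1/\delta$, use (18) with $p=\frac12\log(1/\delta)$. Here $\beta_k\le\beta_1$ and $\log(k/\delta)\le4p$.
- For $k>1/\delta$, use (19). Here $\log(k/\delta)\le2\log k$.

Thus $Q_\Lambda(1-\delta)\ge c\rho(n,\delta)$. Finally, $\mathrm E\max(\Lambda,0)\ge\delta_0Q_\Lambda(1-\delta_0)\ge c\rho(n,1/e)$. ∎

## D Proof of Theorem 2: lower bound

Let $\rho_t$ be the quantity (5) for the single map $t$. Since $\Lambda\ge\Lambda(t)$, Theorem 1 gives
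$$
Q_\Lambda(1-\delta)\ge c\max_t\rho_t(n,\delta)\ge c\,\alpha^\sharp(n).
$$
Fix $k$, and set $p:=\frac12\log(k/\delta)$ and $\varepsilon:=\beta_k^\sharp(n/(2p))$. It remains to show that $Q_\Lambda(1-\delta)\ge c\varepsilon$.

Let $k_t$ be the number of indices $j$ with $\beta_{t,j}(n\varepsilon/(2p))\ge\varepsilon$. Then $\sum_tk_t\ge k$. Whenever $k_t\ge1$, we have $\beta_{t,k_t}^\sharp(n/(2p))\ge\varepsilon$, and so by (4),
$$
\beta_{t,1}^\sharp(n/p)\ge\beta_{t,k_t}^\sharp(n/p)\ge\varepsilon/\sqrt2.\tag{21}
$$

Suppose first that $k_t^2\ge k\delta$ for some $t$. Then $\log(k_t/\delta)\ge p$, so (21) gives $\rho_t(n,\delta)\ge\varepsilon/\sqrt2$, and we are done. This case always occurs when $\delta\le1/|\mathcal T|$, because $\max_tk_t\ge k/|\mathcal T|$.

Otherwise, at least $\sqrt{k/\delta}=e^p$ indices $t$ have $k_t\ge1$. By (18) and (21), each of them satisfies $\mathrm P(\Lambda(t)\ge c\varepsilon)\ge e^{-p}$. If the vectors $x_t$ are independent, then $\mathrm P(\Lambda\ge c\varepsilon)\ge1-1/e>\delta$. ∎

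## E Proof of Corollary 2

By (4), $f\le C(f_1+f_2)$ with $C\ge1$ implies $f^\sharp\le C(f_1^\sharp+f_2^\sharp)$. It therefore suffices to estimate $\alpha$ and $\beta_k$.

By symmetry, $\mathrm E[xx^Th_s(\|x\|^2)]$ is a multiple of the identity. Subadditivity and concavity of $h_s$, together with (3), give
$$
\frac d{d+s}\le\alpha(s)\le\mu(s)+\frac d{d+s}.
$$
The fixed point of $d/(d+s)$ at $r=n$ has order $\min\{1,\sqrt{d/n}\}$.

Let $\psi(y):=y^4/(s+y^2)$. The subadditivity of $\psi^{1/4}$ noted in Appendix B gives $\psi(y+z)\le8(y^4/s+z^2)$. Split each coordinate according to whether its square is at most $s$. Both parts are symmetric, so for every unit vector $v$,
$$
\beta(v,s)\le8\Big(\frac{3+\mathrm E[\zeta^4\mathbf 1\{\zeta^2\le s\}]}s+\mathrm E[\zeta^2\mathbf 1\{\zeta^2>s\}]\Big)\le\frac{24}s+32\mu(s).
$$
Since $\beta_1\le1$ and $\mu(s)\ge1/(1+s)$, this yields $\beta_1\le80\mu$.

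Conversely, let $k=\lfloor d/2\rfloor+1$. The projection onto a subspace of codimension $k-1$ has trace at least $d/2$. Such a subspace therefore contains a unit vector $v$ with $v_j^2\ge1/2$ for some $j$. As $\psi$ is convex, Jensen's inequality conditional on the $j$-th coordinate gives
$$
\beta(v,s)\ge\mathrm E\psi(v_j\zeta)\ge\mu(s)/4 .
$$
Hence $\beta_k\ge\mu/4$. Since $\log(k/\delta)\asymp\log(d/\delta)$, the result follows from Theorem 1. ∎
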